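# A Short Convergence Proof for the Stochastic Proximal DC Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic proximal DC algorithm (SPD) of Nitanda and Suzuki minimizes a difference of convex functions $f=g-h$ using noisy gradients of $h$ and inexact solutions of convex sub-problems. Their main theorem bounds the expected squared gradient norm by $O(L_g\delta+\sigma_h^2+L_g(f(x_1)-f_*)/M)$. We derive this theorem from one identity, which holds on every sample path because each iteration writes $f$ as a difference of two nonnegative functions plus a constant. The proof needs no estimate of the step length, no conditional expectation and no unbiasedness. The same identity gives their second theorem, for smooth $h$, in one more line. Biased estimators and variable metrics are covered by the same argument.

## 1 Introduction

Many nonconvex learning problems, including the training of Boltzmann machines, are *difference of convex functions* (DC) programs:

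$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=g(x)-h(x).\tag{1}$$

Here $g,h:\mathbb R^d\to\mathbb R$ are convex and differentiable. We assume throughout that $f_*=\inf f$ is finite.

Nitanda and Suzuki [1] introduced SPD for the case where only stochastic gradients are available. Their main result, Theorem 1, is a convergence rate for smooth $g$. Their Theorem 2 improves it for smooth $h$, and their Theorem 3 treats the Polyak-Łojasiewicz case. The analysis starts from a conditional descent inequality that controls both the gradient and the step length $\|x_{k+1}-x_k\|$. Two further propositions turn the step length into a second gradient bound.

In this paper, we prove all three theorems, with the same numbering, from one observation. At iteration $k$,

$$f=P_k-Q_k+\text{constant},\qquad P_k\ge0,\quad Q_k\ge0,$$

where $P_k(x_{k+1})$ is the error of the sub-problem solver and $Q_k(x_k)$ is the scaled squared error of the gradient estimator. Since the values of $f$ telescope, the two other values, $P_k(x_k)$ and $Q_k(x_{k+1})$, are small on average. A smooth nonnegative function has a small gradient wherever it is small. Using this at $x_k$ gives Theorem 1, and using it at $x_{k+1}$ gives Theorem 2.

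**Table 1: Ingredients of the two analyses**

| | Nitanda and Suzuki [1] | This paper |
|---|---|---|
| One-step relation | inequality in conditional expectation | identity on every sample path |
| Step length | estimated | not estimated |
| Estimator of $\nabla h$ | unbiased, bounded variance | bounded mean squared error |
| Extra work for Theorem 2 | two propositions | one line |
| Proximal weight in Theorem 2 | of order $L_h$ | any, including $0$ if $\sigma_h=0$ |

Table 1 summarizes the differences. It refers to the propositions and deductions in the main text of [1], as we have not consulted its supplement. The route to Theorem 1 in [1] is already short, and ours also rests on smoothness of $g$, convexity of $h$ and telescoping. For that theorem alone the saving is therefore modest, and consists of the first three rows. The saving is larger for Theorems 1 and 2 together.

### Related Works

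The closest argument is Mairal's proof of Proposition 2.1 in [3]. For deterministic majorization-minimization with exact solves, he sums the errors of the surrogates and bounds their gradients by Lemma 1 below. Our treatment of $Q_k$ extends his. For the exact DC algorithm, our identity reduces to the known splitting of the decrease into two Bregman divergences; see Faust, Fawzi and Saunderson [4] for that viewpoint. The sub-problem gap $P_k(x_k)$ serves as a stationarity measure in [5], and with inexact solves in [6]. What we add is a choice of $P_k$ and $Q_k$ that keeps the splitting exact in the presence of both errors of SPD, and the resulting proofs.

Tight deterministic rates were obtained by performance estimation in [7, 8]. Gratton and Toint [9] give a short deterministic proof that uses strong convexity and step lengths. These works do not treat gradient noise. The later stochastic analyses [10, 11, 12] allow nonsmooth terms or use better estimators. They proceed through the step length or the distance to the exact sub-problem solution. In particular, Lemma 7 of [11] is a pathwise descent inequality in terms of the step length and the gradient error.

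## 2 DC Algorithm

The DC algorithm [2] replaces $h$ by its tangent at $x_k$ and minimizes the result, so that $\nabla g(x_{k+1})=\nabla h(x_k)$. Write

$$D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle,$$

which is nonnegative when $\psi$ is convex. Adding two such expressions gives

$$f(x_k)-f(x_{k+1})=D_g(x_k,x_{k+1})+D_h(x_{k+1},x_k).\tag{2}$$

This derivation uses the optimality condition of the sub-problem, which fails for SPD. Section 4 gives a form of (2) that does not need it.

## 3 Stochastic Proximal DC Algorithm

We recall the method of [1]. Let $\|\cdot\|$ be the Euclidean norm, $v_k$ an estimate of $\nabla h(x_k)$, and $\mu_k$ a proximal weight. The $k$-th sub-problem is to minimize

$$\phi_k(x)=g(x)-h(x_k)-\langle v_k,x-x_k\rangle+\frac{\mu_k}{2}\|x-x_k\|^2.\tag{3}$$

Put $\phi_k^*=\inf\phi_k$ and $e_k=v_k-\nabla h(x_k)$.

**Assumption 1.** *There are constants $\delta,\sigma_h,a,b\ge0$, with $a>0$ or $\sigma_h=0$, such that for every $k$,*

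$$\mathbb E[\phi_k(x_{k+1})-\phi_k^*]\le\delta,\qquad \mathbb E\|e_k\|^2\le\sigma_h^2,\qquad a\le\mu_k\le b.$$

The hypotheses of [1] imply Assumption 1 on taking expectations. There the first two bounds hold conditionally on the past, and $v_k$ is also unbiased. We read $0/0$ as $0$. This convention matters only when $\sigma_h=0$, in which case $e_k=0$ almost surely.

> **Algorithm 1: SPD [1]**
>
> **Input:** $x_1$ and $M$.
>
> 1. Draw $R$ uniformly from $\{1,\dots,M\}$, independently of all other randomness.
> 2. For $k=1,\dots,R-1$, choose $\mu_k$, compute $v_k$, and let $x_{k+1}$ approximately minimize $\phi_k$.
> 3. Return $x_R$.

The random index follows Ghadimi and Lan [13]. For the analysis we let the iteration continue to $x_{M+1}$, which does not change $x_R$. Then

$$\mathbb E\|\nabla f(x_R)\|^2=\frac1M\sum_{k=1}^M\mathbb E\|\nabla f(x_k)\|^2.\tag{4}$$

## 4 Analysis

This section states the results. The proofs not given here are in the supplement at the end of the paper. Smoothness enters only through the following textbook lemma.

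**Definition 1.** *For $L>0$, a differentiable function $\psi$ is $L$-smooth if $\|\nabla\psi(x)-\nabla\psi(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^d$.*

**Lemma 1.** *If $\psi$ is nonnegative and $L$-smooth, then $\|\nabla\psi(x)\|^2\le2L\psi(x)$ for all $x$.*

### 4.1 General Case

Define

$$\eta_k=\frac{\|e_k\|^2}{2\mu_k},\qquad P_k=\phi_k-\phi_k^*,\qquad Q_k=\phi_k+\eta_k-f.$$

The constant $\eta_k$ lifts the noisy model $\phi_k$ above $f$. We allow $x_1$ to be random, and put

$$\Delta=\mathbb E[f(x_1)-f_*],\qquad B=\frac{\Delta}{M}+\delta+\frac{\sigma_h^2}{2a}.$$

The next proposition is the counterpart of (2). It uses no smoothness.

**Proposition 1.** *Under Assumption 1, the functions $P_k$ and $Q_k$ are finite and nonnegative, and*

$$P_k(x_k)+Q_k(x_{k+1})=f(x_k)-f(x_{k+1})+P_k(x_{k+1})+\eta_k.\tag{5}$$

*Consequently,*

$$\frac1M\sum_{k=1}^M\mathbb E\big[P_k(x_k)+Q_k(x_{k+1})\big]\le B.\tag{6}$$

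Keeping the first term of (6) gives the main theorem.

**Theorem 1.** *Let Assumption 1 hold and let $g$ be $L_g$-smooth. Then*

$$\mathbb E\|\nabla f(x_R)\|^2\le4(L_g+b)B+2\sigma_h^2.\tag{7}$$

*In particular, if $\mu_k=O(L_g)$, and either $\mu_k=\Omega(L_g)$ or $\sigma_h=0$, then*

$$\mathbb E\|\nabla f(x_R)\|^2\le O\!\left(L_g\delta+\sigma_h^2+\frac{L_g\Delta}{M}\right).$$

Call a random point $x$ *$\epsilon$-accurate* if $\mathbb E\|\nabla f(x)\|^2\le\epsilon$. Making each of the three terms a small multiple of $\epsilon$ gives the complexity.

**Corollary 1.** *With $\mu_k$ as in the second part of Theorem 1, let $\sigma_h^2=O(\epsilon)$ and $\delta=O(\epsilon/L_g)$ with small enough constants. Then $x_R$ is $\epsilon$-accurate for some $M=O(\lceil L_g\Delta/\epsilon\rceil)$.*

Nothing is lost in the constants under the stronger hypotheses of [1]. If $v_k$ is unbiased given $x_k$, the right side of (7) can be replaced by $2(L_g+b)B$. Summing Proposition 1 of [1] gives the same expression with twice the noise term.

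### 4.2 Smooth Concave Function

When $h$ is smooth, the second term of (6) is also useful. Following [1], the returned index is now uniform on $\{2,\dots,M+1\}$, so the output is $x_{R+1}$.

**Theorem 2.** *Let Assumption 1 hold, let $g$ be $L_g$-smooth, and let $h$ be $L_h$-smooth. Then*

$$\mathbb E\|\nabla f(x_{R+1})\|^2\le4(L_g+b)\delta+4(L_h+b)B.\tag{8}$$

*In particular, if $\mu_k=\Theta(L_h)$ and $L_h=O(L_g)$, then*

$$\mathbb E\|\nabla f(x_{R+1})\|^2\le O\!\left(L_g\delta+\sigma_h^2+\frac{L_h\Delta}{M}\right).$$

**Corollary 2.** *In the setting of the second part of Theorem 2, take $\sigma_h$ and $\delta$ as in Corollary 1. Then $x_{R+1}$ is $\epsilon$-accurate for some $M=O(\lceil L_h\Delta/\epsilon\rceil)$.*

Avoiding the step length also strengthens the bound. Combining Propositions 1 and 2 of [1] with a fixed weight $\mu$ multiplies $\Delta/M$ by a factor of order $\mu+L_h^2/\mu$, which diverges as $\mu\to0$. The factor in (8) is $4(L_h+\mu)$.

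### 4.3 Polyak-Łojasiewicz Condition

For completeness, we repeat the restart argument of [1] with explicit constants.

**Definition 2.** *The function $f$ satisfies the Polyak-Łojasiewicz condition with constant $C>0$ if $f(x)-f_*\le C\|\nabla f(x)\|^2$ for all $x$.*

*Double-loop SPD* starts at a point $y_1$ and lets $y_{t+1}$ be the output of Algorithm 1 started at $y_t$. Take $M=\lceil8C(L_g+b)\rceil$, and put

$$\rho=4(L_g+b)\Big(\delta+\frac{\sigma_h^2}{2a}\Big)+2\sigma_h^2.$$

By (7) and Definition 2,

$$\mathbb E\|\nabla f(y_{t+1})\|^2\le\rho+\tfrac12\mathbb E\|\nabla f(y_t)\|^2.$$

By induction, the left side is at most $2\rho+2^{-t}\|\nabla f(y_1)\|^2$. The parameters of Corollary 1 give $\rho\le\epsilon/4$, and each call solves at most $M-1\le8C(L_g+b)$ sub-problems. This proves the following theorem.

**Theorem 3.** *Let $f$ satisfy the Polyak-Łojasiewicz condition, and let every call of Algorithm 1 satisfy the hypotheses of Corollary 1. With $M$ as above, Double-loop SPD reaches an $\epsilon$-accurate point from a fixed $y_1$ after solving $O(CL_g\log\frac1\epsilon)$ sub-problems.*

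### 4.4 Variable Metrics

The algorithm of [1] allows a proximal term $\frac12\|x-x_k\|_{H_k}^2$, where $\|u\|_H^2=\langle u,Hu\rangle$, but the analysis there is restricted to $H_k=\mu_kI$. Our bounds hold for any symmetric $H_k$ with $aI\preceq H_k\preceq bI$ and $a>0$.

To see this, set $\eta_k=\frac12\langle e_k,H_k^{-1}e_k\rangle$, which is at most $\|e_k\|^2/(2a)$. The square in (9) below becomes $\frac12\|x-x_k-H_k^{-1}e_k\|_{H_k}^2$. Every other line of the proofs is unchanged.

## 5 Boltzmann Machines

For a Boltzmann machine with visible state $s$, hidden state $z$ and data $s_1,\dots,s_N$, the average negative log-likelihood has the form (1) with

$$g(x)=\log\sum_{s,z}e^{\langle x,T(s,z)\rangle},\qquad h(x)=\frac1N\sum_{i=1}^N\log\sum_ze^{\langle x,T(s_i,z)\rangle},$$

where $T(s,z)\in\{0,1\}^d$. Here $f\ge0$. Both Hessians are averages of covariance matrices of $T$, so their diagonal entries lie in $[0,1/4]$ and both functions are $(d/4)$-smooth.

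Two choices made in [1] for this problem fall outside the analysis given there. The first is self-normalized importance sampling for $\nabla h$, which is biased in general. Assumption 1 asks only for a bound on its mean squared error. The second is the metric $H_k=|\mathrm{diag}\,\nabla^2h(x_k)|+\mu I$, which Section 4.4 covers with $a=\mu$ and $b=\mu+1/4$. As in [1], the accuracy $\delta$ of the inner solver remains a hypothesis.

When $\mu_k=0$ and $e_k=0$, the function $Q_k$ is the average Kullback-Leibler divergence between the posteriors of $z$ at $x_k$ and at $x$. The relation $\phi_k=f+Q_k$ is then the familiar free-energy decomposition of the EM algorithm [14].

## 6 Conclusion

We have obtained the three convergence theorems of [1] from the identity (5) and the inequality $\|\nabla\psi\|^2\le2L\psi$. The solver error and the gradient error appear in the identity as exact terms, so the proofs need only their expected sizes.

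## Supplement: Proofs

**Proof of Lemma 1.** With $p=\nabla\psi(x)$, smoothness gives $\langle\nabla\psi(x-tp),p\rangle\ge(1-Lt)\|p\|^2$ for $t\ge0$. Integrating over $[0,1/L]$ yields

$$0\le\psi(x-p/L)\le\psi(x)-\frac{\|p\|^2}{2L}.\qquad\square$$

**Proof of Proposition 1.** Substitute $v_k=\nabla h(x_k)+e_k$ in (3) and complete the square:

$$Q_k(x)=D_h(x,x_k)+\frac{\mu_k}{2}\Big\|x-x_k-\frac{e_k}{\mu_k}\Big\|^2\ge0.\tag{9}$$

Hence $\phi_k^*\ge f_*-\eta_k$, so $P_k$ is finite, and it is nonnegative by definition. The function $P_k-Q_k-f$ is constant. Equating its values at $x_k$ and $x_{k+1}$, and using $Q_k(x_k)=\eta_k$, gives (5).

Sum (5) over $k=1,\dots,M$ and use $f(x_{M+1})\ge f_*$. All remaining terms are nonnegative, so we may take expectations. Since $\mathbb EP_k(x_{k+1})\le\delta$ and $\mathbb E\eta_k\le\sigma_h^2/(2a)$, we obtain (6). $\square$

**Proof of Theorem 1.** By (3), $P_k$ is $(L_g+b)$-smooth and $\nabla f(x_k)=\nabla P_k(x_k)+e_k$. Lemma 1 and $\|p+q\|^2\le2\|p\|^2+2\|q\|^2$ give

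$$\|\nabla f(x_k)\|^2\le4(L_g+b)P_k(x_k)+2\|e_k\|^2.$$

Take expectations, average over $k$, and apply (4) and (6). This is (7). Under the stated conditions on $\mu_k$, we can take $b=O(L_g)$ and $(L_g+b)\sigma_h^2/a=O(\sigma_h^2)$, which gives the second bound. $\square$

For the remark after Corollary 1, unbiasedness means that $\nabla f(x_k)=\mathbb E[\nabla P_k(x_k)\mid x_k]$. Jensen's inequality and Lemma 1 then give $\mathbb E\|\nabla f(x_k)\|^2\le2(L_g+b)\mathbb EP_k(x_k)$, and we average as before.

**Proof of Theorem 2.** By (9), $Q_k$ is $(L_h+b)$-smooth. Since $\nabla f=\nabla P_k-\nabla Q_k$, Lemma 1 gives

$$\|\nabla f(x_{k+1})\|^2\le4(L_g+b)P_k(x_{k+1})+4(L_h+b)Q_k(x_{k+1}).$$

Take expectations, average over $k$, and apply $\mathbb EP_k(x_{k+1})\le\delta$ and (6). This is (8). Substituting $a,b=\Theta(L_h)$ and $L_h=O(L_g)$ gives the second bound. $\square$
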